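# A SHORT PROOF OF THE DIRECTIONAL STABILITY THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The directional stability theorem of Arutyunov, Avakov and Izmailov concerns parametric constraints in Banach spaces, defined by a smooth mapping and a closed convex set. Under a directional weakening of Robinson's constraint qualification, it gives a local error bound at those points where the constraint value can be moved into the set along a direction close to the given one. We prove this theorem in full generality from Baire's theorem and the mean value inequality. The direction is eliminated by adding three inclusions for one convex set, and a single halving iteration then produces a feasible point. The same iteration yields the known converse for right-hand side perturbations.

**Key words.** Directional regularity, directional metric regularity, Robinson's stability theorem, error bound, open mapping theorem.

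**AMS subject classifications.** 49J53, 49K40, 90C31.

## 1 Introduction. The Directional Regularity Condition

Throughout, $X$ and $Y$ are Banach spaces, $\Sigma$ is a topological space of parameters, and $Q\subset Y$ is closed and convex. A mapping $F:\Sigma\times X\to Y$ defines the feasible sets

$$D(\sigma)=\{x\in X\mid F(\sigma,x)\in Q\}.$$

Given $\sigma_0\in\Sigma$ and $x_0\in D(\sigma_0)$, one seeks the error bound

$$\operatorname{dist}(x,D(\sigma))\le c\operatorname{dist}(F(\sigma,x),Q) \tag{1.1}$$

for $(\sigma,x)$ near $(\sigma_0,x_0)$. Suppose that the partial Fréchet derivative $\partial F/\partial x$ exists near $(\sigma_0,x_0)$, and that both $F$ and $\partial F/\partial x$ are continuous at that point. Write

$$y_0=F(\sigma_0,x_0),\qquad A=\frac{\partial F}{\partial x}(\sigma_0,x_0).$$

We denote by $B_r(z)$ the closed ball with center $z$ and radius $r$, and by $B_X$, $B_Y$ the closed unit balls. For a convex set $S$, we put $\operatorname{cone}S=\bigcup_{t\ge0}tS$.

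**Definition 1.1** ([1, 2]) Given $\bar y\in Y$, one calls $F(\sigma_0,\cdot)$ *regular at $x_0$ in the direction $\bar y$* when

$$0\in\operatorname{int}\bigl(y_0+\operatorname{im}A-\operatorname{cone}\{\bar y\}-Q\bigr). \tag{1.2}$$

The case $\bar y=0$ is Robinson's constraint qualification, under which (1.1) holds on a whole neighborhood of $(\sigma_0,x_0)$ [12]. For general $\bar y$, Arutyunov and Izmailov [2] obtained an estimate weaker than (1.1) when $\dim Y<\infty$. Arutyunov, Avakov and Izmailov [1, Theorem 2.1] then showed, in Banach spaces, that (1.2) implies (1.1) at all nearby points with

$$F(\sigma,x)\in Q-\operatorname{cone}B_\delta(\bar y), \tag{1.3}$$

where $\delta>0$ is small. This is the directional stability theorem. Our contribution is a simpler proof of it.

The proof in [1] begins by reformulating (1.2) through the generalized open mapping theorem. It then applies the Robinson–Ursescu theorem [11, 13] and the stability of metric regularity under Lipschitzian perturbations [3, Theorem 2.84]. A chain of estimates gives (1.1) under a localized form of (1.3), and two separation arguments remove the localization.

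Later work placed directional metric regularity within Ioffe's theory of regularity relative to a set [7], for which we rely on the account in [10]. Ngai and Théra [10] derived slope criteria from Ekeland's principle and used them to obtain perturbation results. These methods cover general multifunctions. To reach the present theorem by perturbation, however, one must first deduce directional metric regularity of the linearized system from (1.2), and then transfer it to $F(\sigma,\cdot)$ uniformly in $\sigma$. See also [4] for relative versions of the Robinson–Ursescu and Graves theorems, and [5] for simplified proofs of perturbation theorems.

The proof below uses no open mapping, perturbation, separation or fixed point theorem, and no variational principle. It also needs no localization of (1.3). Only two textbook facts are quoted:

- *Baire's theorem:* if countably many closed sets cover a Banach space, then one of them has an interior point.
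- *The mean value inequality:* a mapping whose derivative has norm at most $l$ throughout a ball is Lipschitz-continuous there with modulus $l$.

The main step is the addition of the three inclusions (2.7). It uses (1.3) once, before any iteration starts, so the iterates do not have to satisfy a directional condition.

The other ingredients have well-known sources. Replacing the ray in (1.2) by one point $\theta\bar y$ follows [3, Theorem 4.9] and [1, Proposition 2.1]. Mixing the point of $Q$ supplied by (1.3) with an almost nearest point of $Q$ is an idea of [1], which reappears in [10, Lemma 1]. The rescaled mapping $G$ is also taken from [1]. Baire's theorem followed by halving is the Banach–Schauder argument, extended to convex sets in [8, 11, 13], and absorbing a nonlinear term in such an iteration goes back to Lyusternik [9] and Graves [6].

Section 2 contains the complete proof. Section 3, which is not needed for it, treats the converse.

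## 2 Proof of the Directional Stability Theorem

Convexity will be used through the identity

$$\alpha S+\beta S=(\alpha+\beta)S,\qquad \alpha,\beta\ge0, \tag{2.1}$$

valid for every nonempty convex set $S$. If $0\in S$, it shows that $\alpha S$ increases with $\alpha\ge 0$.

We begin with the two halves of the classical open mapping argument, in the form required here.

**Proposition 2.1** *Let $C\subset Y$ be convex, with $0\in C$ and $\operatorname{cone}C-\operatorname{cone}\{\bar y\}=Y$.*

*Then $\theta\bar y\in\operatorname{int}\operatorname{cl}C$ for some $\theta>0$.*

**Proof.** For every $y\in Y$ there are $s\ge0$ and $m>0$ with $y+s\bar y\in mC$. Taking $y=\bar y$, we find $\theta>0$ such that $2\theta\bar y\in C$. For an arbitrary $y$, with its own $s$ and $m$, and for all integers $n\ge\max\{s/\theta,\,2m\}$, we then have

$$y+n\theta\bar y=(y+s\bar y)+(n\theta-s)\bar y\in mC+\frac n2\,C\subset nC.$$

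Put $K=\operatorname{cl}C-\theta\bar y$. Applying the last inclusion to $y$ and $-y$, we see that the closed sets $n(K\cap(-K))$, $n=1,2,\ldots$, cover $Y$. By Baire's theorem, $K\cap(-K)$ has an interior point. Being convex and symmetric, it is a neighborhood of $0$. ∎

**Proposition 2.2** *Let $S\subset Y$ be closed and convex, and let $A:X\to Y$ be any bounded linear operator. Let $G:B_X\to Y$ be such that $G(0)=0$ and $G-A$ is Lipschitz-continuous with modulus $l\ge0$. Suppose that, for some $a\ge0$,*

$$2(a+l)B_Y\subset AB_X-S+aB_Y. \tag{2.2}$$

*Then $G(h)\in S$ for some $h\in B_X$.*

**Proof.** We construct points $h^k$ with

$$\|h^k\|\le1-2^{-k},\qquad G(h^k)\in(1-2^{-k})S+2^{-k}(a+l)B_Y. \tag{2.3}$$

Since $S\ne\emptyset$ by (2.2), we may start with $h^0=0$. Given $h^k$, put $\tau=2^{-k-1}$. By (2.3), there is $y\in2(a+l)B_Y$ with $G(h^k)+\tau y\in(1-2\tau)S$. By (2.2), there is $\xi\in B_X$ with $A\xi-y\in S+aB_Y$. The point $h^{k+1}=h^k+\tau\xi$ has norm at most $1-\tau$, and

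$$\begin{aligned}
G(h^{k+1})&\in\bigl(G(h^k)+\tau y\bigr)+\tau(A\xi-y)+\tau lB_Y\\
&\subset(1-2\tau)S+\tau S+\tau(a+l)B_Y.
\end{aligned}$$

In view of (2.1), this is (2.3) for $k+1$.

As $\|h^{k+1}-h^k\|\le2^{-k-1}$, the sequence converges to some $h\in B_X$. The points $(1-2^{-k})^{-1}G(h^k)$, $k\ge1$, converge to $G(h)$, and by (2.3) their distance to the closed set $S$ tends to $0$. Hence $G(h)\in S$. ∎

The following statement has exactly the hypotheses and the conclusion of [1, Theorem 2.1].

**Theorem 2.1** *Let $Q$ be closed and convex, and $x_0\in D(\sigma_0)$. Suppose that the Fréchet derivative $\partial F/\partial x$ exists near $(\sigma_0,x_0)$, that $F$ and $\partial F/\partial x$ are continuous at $(\sigma_0,x_0)$, and that* (1.2) *holds for a given $\bar y\in Y$.*

*Then there are a neighborhood $U$ of $\sigma_0$ and numbers $\varepsilon,\delta,c>0$ such that* (1.3) *implies* (1.1) *for every $(\sigma,x)\in U\times B_\varepsilon(x_0)$.*

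**Proof.** The set $C=AB_X-(Q-y_0)$ is convex and contains $0$. For $\xi\in X$ and $m\ge\max\{1,\|\xi\|\}$ we have $A\xi-(Q-y_0)\subset mC$. Thus, by (1.2), the cone $\operatorname{cone}C-\operatorname{cone}\{\bar y\}$ is a neighborhood of $0$, and so equals $Y$. Proposition 2.1 gives $\theta>0$ and $l>0$ such that

$$12\,lB_Y\subset\operatorname{cl}C-\theta\bar y\subset AB_X-(Q-y_0+\theta\bar y)+lB_Y. \tag{2.4}$$

Set $\delta=l/\theta$ and $c=1/l$. By the continuity of $\partial F/\partial x$ at $(\sigma_0,x_0)$ and the mean value inequality, there are $\rho\in(0,1]$ and a neighborhood $U$ of $\sigma_0$ such that

$$F(\sigma,\cdot)-A\ \text{ is Lipschitz-continuous on }B_{2\rho}(x_0)\text{ with modulus }l\quad\forall\,\sigma\in U. \tag{2.5}$$

Shrinking $U$ if necessary, choose $\varepsilon\in(0,\rho]$ with

$$\|F(\sigma,x)-y_0\|\le l\rho\quad\forall\,(\sigma,x)\in U\times B_\varepsilon(x_0). \tag{2.6}$$

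Now let $(\sigma,x)\in U\times B_\varepsilon(x_0)$ satisfy (1.3), and put

$$P=Q-F(\sigma,x),\qquad d=\operatorname{dist}(F(\sigma,x),Q)\le l\rho.$$

If $d=0$, then $x\in D(\sigma)$, so assume $d>0$. By (1.3), $tw\in P$ for some $w\in B_\delta(\bar y)$ and $t\ge0$, and $t\ne0$ because $0\notin P$. We have

$$Q-y_0\subset P+lB_Y,\qquad \theta\bar y\in\frac{\theta}{t}P+lB_Y,\qquad 0\in\frac{l}{d}P+2lB_Y. \tag{2.7}$$

The first inclusion follows from (2.6), and the second from $\|\theta\bar y-\theta w\|\le\theta\delta=l$. The third holds because $P$ contains a vector of norm at most $2d$. Adding the three by (2.1), we get

$$Q-y_0+\theta\bar y\subset\lambda P+4lB_Y,\qquad\text{where }\ \lambda=1+\frac\theta t+\frac ld.$$

Together with (2.4), this gives

$$12\,lB_Y\subset AB_X-\lambda P+5lB_Y,$$

which is (2.2) for $S=\lambda P$ and $a=5l$.

Since $1/\lambda\le d/l\le\rho$, the points $x+h/\lambda$ with $h\in B_X$ lie in $B_{2\rho}(x_0)$. By (2.5), Proposition 2.2 therefore applies to

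$$G(h)=\lambda\bigl(F(\sigma,x+h/\lambda)-F(\sigma,x)\bigr).$$

It yields $h\in B_X$ with $G(h)\in\lambda P$, that is, $F(\sigma,x+h/\lambda)\in Q$. Consequently,

$$\operatorname{dist}(x,D(\sigma))\le\frac1\lambda\le\frac dl=c\operatorname{dist}(F(\sigma,x),Q).\qquad∎$$

**Remark 2.1** The number $t$ enters only through the term $\theta/t$, which increases $\lambda$ and so can only improve the final estimate. No upper or lower bound on $t$ is needed, and the point $F(\sigma,x)+tw$ of $Q$ may lie far from $y_0$. This is why the localization result [1, Proposition 2.2] has no counterpart here. The case $\bar y=0$ needs no separate treatment either. There (1.3) always holds, and the argument proves Robinson's stability theorem.

## 3 Equivalence with Directional Metric Regularity

Consider now a mapping $F:X\to Y$ without a parameter, and a point $x_0\in F^{-1}(Q)$. In this section, (1.2) is read with $y_0=F(x_0)$ and $A=F'(x_0)$.

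**Definition 3.1** ([1, Definition 3.2]) One calls $F$ *metrically regular at $x_0$ with respect to $Q$ in the direction $\bar y$* when, for some $\varepsilon,\delta,c>0$,

$$\operatorname{dist}(x,F^{-1}(Q+y))\le c\operatorname{dist}(F(x)-y,Q) \tag{3.1}$$

whenever $x\in B_\varepsilon(x_0)$, $\|y\|\le\varepsilon$ and $F(x)-y\in Q-\operatorname{cone}B_\delta(\bar y)$.

The next result is [1, Proposition 3.1]. Its necessity part is derived there from a perturbation theorem for multifunctions [1, Theorem 3.1]. We neither use nor reprove that theorem, since the linear case of Proposition 2.2 is enough.

**Proposition 3.1** *Let $Q$ be closed and convex, and $x_0\in F^{-1}(Q)$. Suppose that the Fréchet derivative $F'$ exists near $x_0$ and is continuous at $x_0$.*

*Then* (1.2) *is necessary and sufficient for metric regularity of $F$ at $x_0$ with respect to $Q$ in the direction $\bar y$.*

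**Proof.** Sufficiency is Theorem 2.1 for the mapping $(y,x)\mapsto F(x)-y$, with base parameter $y=0$.

For necessity, take $\varepsilon,\delta,c$ from Definition 3.1, and put $M=c(\|\bar y\|+\delta)+1$. Fix $t>0$ so small that $t(\|\bar y\|+\delta)\le\varepsilon$ and

$$\|F(x_0+tM\xi)-y_0-tMA\xi\|\le t\delta/4\quad\forall\,\xi\in B_X.$$

For each $w\in B_\delta(\bar y)$, estimate (3.1) applies to $(x,y)=(x_0,tw)$, and its right-hand side is at most $ct\|w\|<tM$. Hence $F(x_0+tM\xi)\in Q+tw$ for some $\xi\in B_X$. It follows that

$$B_\delta(\bar y)\subset MAB_X-t^{-1}(Q-y_0)+\frac\delta4B_Y.$$

Let $v\in B_{\delta/2}(\bar y)$ and $S=v+t^{-1}(Q-y_0)$. Then

$$\frac\delta2B_Y\subset MAB_X-S+\frac\delta4B_Y.$$

Apply Proposition 2.2 with $MA$ in place of both $A$ and $G$, and with $l=0$, $a=\delta/4$. We obtain $h$ with $MAh\in S$, so that $tv\in y_0+\operatorname{im}A-Q$. As $v$ was arbitrary,

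$$B_{t\delta/2}(0)\subset y_0+\operatorname{im}A-t\bar y-Q,$$

which gives (1.2). ∎
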